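# A Short Proof of the Half-Sample Rule for the Training Size in Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many of $n$ observations should a cross validation (CV) estimator spend on training? Afendras and Markatou answered this by minimizing an approximation to the variance of the test set error. For the smooth losses in Efron's $q$-class they found that half of the sample is best, whatever the data distribution. We prove this from the definitions in two steps. Conditioning on the training set gives the approximation, and one identity between consecutive training sizes minimizes it. The same identity corrects the rounding in their general formula. It also shows that for large $n$ half of the sample minimizes the exact variance, provided the loss at the population mean is not constant.

**Keywords** Cross validation · Generalization error · $q$-class · Training sample size

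## 1 Introduction

When data are limited, one sample must serve both to fit a prediction rule and to estimate its generalization error. Random cross validation does this by splitting the sample repeatedly into a training set and a test set. A larger training set stabilizes the rule, and a larger test set stabilizes its evaluation, so the two sizes have to be balanced.

Afendras and Markatou (2015), hereafter AM, call a training size $m\ge n/2$ optimal if it minimizes the variance of the test set error. When the decision rule is the sample mean, they approximate this variance by $A/m+B/(n-m)$, with explicit $A$ and $B$. Their main theorem (Theorem 2 of the arXiv version, whose numbering we use) states that for $B>0$ the optimal size is

$$
\begin{cases}
\lceil n/2\rceil, & A\le B,\\
\min\{n-1,\lfloor\tau\rceil\}, & A>B,
\end{cases}
\qquad\text{where}\quad \tau=\frac{n\sqrt A}{\sqrt A+\sqrt B} \tag{1}
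$$

and $\lfloor\tau\rceil$ is the integer nearest to $\tau$. The $q$-class falls under the first line, and this is the half-sample rule.

We give a short proof that includes the derivation of the approximation. It computes no covariance between the losses at two test points, and it needs neither a derivative in $m$ nor a study of roots. The second line of (1) turns out to be too large by one for some $A$ and $B$. We therefore prove the theorem in a corrected form, which gives (1) in every case where (1) is true.

The argument also settles a point that the approximation leaves open. The discarded remainder has order $n^{-2}$, and so does the difference between the variances at neighboring sizes near $n/2$. Hence (1) does not by itself identify the minimizer of the true variance. We show that the half-sample rule survives when the remainder is kept.

Section 2 describes earlier work and fixes notation. Section 3 treats the sample mean and then linear regression, and Section 4 discusses the results. One calculation for regression is deferred to the Appendix.

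## 2 Relevant work and notation

Variance expansions for CV estimators go back to Burman (1989). The one that AM use is quoted from Markatou et al. (2005, Theorem 3.1). There it is assembled from moment approximations for single losses and for pairs of losses, a calculation that also yields the covariance between two splits. AM then differentiate in the training size, factor a quadratic, and locate its roots separately for $A=B$, $0<A<B$ and $A>B$.

Our tools are all known.

1. The decomposition of the hold-out variance by conditioning on the training set appears in Nadeau and Bengio (2003) and in Arlot and Celisse (2010, Section 5.2.1).
2. Expanding the expectation of a function of a sample mean is classical (Cramér, 1946).
3. For $A,B>0$, minimizing $A/m+B/(n-m)$ is Neyman allocation with two strata. The Cauchy–Schwarz inequality solves the real-valued problem (Stuart, 1954), but does not decide the rounding. Comparing consecutive integers is the method of equal proportions (Huntington, 1928), which Wright (2012) connected with sample allocation; see also Kadane (2005). Formula (7) below is a two-stratum instance of that method.

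What we add is the short route obtained by combining these tools, the correction to (1), and the result for the exact variance. Among recent papers, O'Connell and Speiser (2026) express the variance of general CV designs as an exact series of Hoeffding components. For a single split, the two terms of (4) below suffice. McAlinn and Takanashi (2025) choose the hold-out size by a different criterion, which also counts predictive loss.

Let $X,X_1,\dots,X_n$ be independent and identically distributed in an interval $I$, with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Let $S$ be a uniformly chosen subset of $\{1,\dots,n\}$ of size $m$, independent of the data, and let $\overline X_S$ be the mean of the observations it indexes. For a measurable loss $L$, the test set error and its variance are

$$
\widehat\mu=\frac1{n-m}\sum_{i\notin S}L(\overline X_S,X_i),
\qquad \mathsf V(m)=\operatorname{Var}(\widehat\mu).
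$$

The admissible training sizes form the set $M=\{\lceil n/2\rceil,\dots,n-1\}$, where $n\ge2$.

Write $\ell_k=\partial_u^kL(u,X)|_{u=\mu}$. The parameters of AM, assumed finite, are

$$
\alpha=\sigma^2(\mathbb E\ell_1)^2,\qquad
\beta=\operatorname{Var}\ell_0,\qquad
\gamma=\sigma^2\operatorname{Var}\ell_1,\qquad
\delta=\sigma^2\operatorname{Cov}(\ell_0,\ell_2).
$$

With $A=\alpha+(\gamma+\delta)/n$ and $B=\beta+(\gamma+\delta)/n$, their approximate variance is

$$
g(m)=\frac\alpha m+\frac\beta{n-m}+\frac{\gamma+\delta}{m(n-m)}
=\frac Am+\frac B{n-m}. \tag{2}
$$

## 3 Optimal choice of training set size

### 3.1 The case of sample mean

Two conditions connect $g$ with $\mathsf V$. They are not needed for minimizing $g$.

**(C1)** The variables $\ell_0,\dots,\ell_3$ are square integrable, and $L(\mu+t,X)-\sum_{k=0}^3\ell_kt^k/k!$ has $L^2$ norm $O(t^4)$ as $t\to0$.

**(C2)** For some $\nu\ge5$ and some $K$, we have $\mathbb E|X|^\nu<\infty$ and $\mathbb E[L(u,X)^2]\le K(1+|u|^\nu)$ for all $u\in I$.

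By Taylor's theorem, both hold with $\nu=8$ if $\mathbb EX^8<\infty$, the variables $\ell_0,\dots,\ell_3$ are square integrable, and $|\partial_u^4L(u,X)|$ has a square integrable bound not depending on $u$. Remark 2 shows that they follow from the assumptions of AM on the $q$-class.

**Proposition 1.** *Under* (C1) *and* (C2) *there is a constant $\kappa$ such that, uniformly in $n>m$,*

$$
\mathsf V(m)=g(m)+\frac\kappa{m^2}+O(m^{-5/2})+O\!\left(\frac1{m^2(n-m)}\right). \tag{3}
$$

*In particular, $\mathsf V=g+O(n^{-2})$ on $M$.*

*Proof.* Put $r(u)=\mathbb EL(u,X)-\mathbb E\ell_0$, $s(u)=\operatorname{Var}L(u,X)$ and $T=\overline X_S-\mu$. Given the training set, the test losses are independent and identically distributed. Hence

$$
\mathsf V(m)=\operatorname{Var}r(\mu+T)+\frac{\mathbb E\,s(\mu+T)}{n-m}. \tag{4}
$$

By (C1), for some constants $c_1,\dots,c_6$ whose values play no role,

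$$
\begin{aligned}
r(\mu+t)&=(\mathbb E\ell_1)t+c_1t^2+c_2t^3+O(t^4),\\
r(\mu+t)^2&=\alpha t^2/\sigma^2+c_3t^3+c_4t^4+O(|t|^5),\\
s(\mu+t)&=\beta+c_5t+(\gamma+\delta)t^2/\sigma^2+c_6t^3+O(t^4).
\end{aligned}
$$

By (C2), these hold for all $t$ with $\mu+t\in I$ once $O(|t|^\nu)$ is added to each remainder. We may therefore put $t=T$ and take expectations. We have

$$
\mathbb ET=0,\quad \mathbb ET^2=\frac{\sigma^2}m,\quad
\mathbb ET^3=\frac{\mathbb E(X-\mu)^3}{m^2},\quad
\mathbb ET^4=\frac{3\sigma^4}{m^2}+O(m^{-3}),
$$

and the standard bound $\mathbb E|T|^k=O(m^{-k/2})$, valid when $k\ge2$ and $\mathbb E|X|^k<\infty$ (Marcinkiewicz and Zygmund, 1937). The first two expansions give

$$
\operatorname{Var}r(\mu+T)=\alpha/m+\kappa/m^2+O(m^{-5/2})
$$

for a constant $\kappa$. The third gives $\mathbb E\,s(\mu+T)=\beta+(\gamma+\delta)/m+O(m^{-2})$. Substituting into (4) proves (3). ∎

#### 3.1.1 The optimal training size in random CV

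For $m\in M$ define

$$
w_m=\frac{(n-m)(n-m-1)}{m(m+1)}.
$$

These numbers lie in $[0,1)$ and decrease strictly to $w_{n-1}=0$. Subtracting two values of (2) gives

$$
(n-m)(n-m-1)\,[g(m+1)-g(m)]=B-Aw_m \qquad (m,m+1\in M). \tag{5}
$$

To compare with (1) we use the function $\psi(t)=(n-t)^2/t^2$, which decreases strictly on $(0,n]$. It satisfies

$$
\psi(m+1)<w_m<\psi(m+\tfrac12) \qquad (m,m+1\in M). \tag{6}
$$

The left inequality holds because $\frac{n-m-1}{m+1}<\frac{n-m}m$. The right one holds because $w_m=(y^2-\frac14)/(x^2-\frac14)$, where $x=m+\frac12$ and $0<y=n-x<x$.

**Theorem 1.** *Let $B>0$. The least minimizer of $g$ on $M$ is*

$$
m^*=\min\{m\in M: Aw_m\le B\}. \tag{7}
$$

*It is the only minimizer unless $Aw_{m^*}=B$, in which case $m^*+1$ is the only other one. Moreover:*

(a) *if $A\le B$, then $m^*=\lceil n/2\rceil$ and $g$ is strictly increasing on $M$;*

(b) *if $A>B$, then $\tau-1<m^*<\tau+\frac12$.*

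*Proof.* If $A\le B$, then $Aw_m\le Bw_m<B$, so (5) is always positive. This proves every claim in that case.

If $A>B$, then $B-Aw_m$ increases strictly with $m$, so (5) gives (7) and the statement on ties. For (b), note that $B/A=\psi(\tau)$. By (6) and (7),

$$
\psi(m^*+1)<w_{m^*}\le\psi(\tau)<w_{m^*-1}<\psi(m^*-\tfrac12),
$$

whence $m^*-\frac12<\tau<m^*+1$. If $m^*$ is an endpoint of $M$, omit the corresponding half of the chain and use $n/2<\tau<n$ instead. ∎

**Remark 1.** Part (a) is the first line of (1). Let $\widetilde m$ denote the value in the second line. By (b), $m^*$ equals $\widetilde m$ or $\widetilde m-1$. So $\widetilde m$ is optimal except precisely when $\widetilde m-1\in M$ and $Aw_{\widetilde m-1}<B$. Exceptions exist for every $n\ge4$: choose $m,m+1\in M$ and $w_m<B/A<\psi(m+\frac12)$.

**Example 1.** Take the modified squared error loss of AM, $L(u,x)=(x-u)^2+u^2$, with $X\sim N(\mu,1)$, $\mu^2=20.9$ and $n=10$. Then $(\alpha,\beta,\gamma,\delta)=(83.6,\,2,\,4,\,0)$, so $A=84$, $B=2.4$ and $\tau\approx8.55$. Formula (1) selects $9$, but $g(8)=11.7<11.73<g(9)$.

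The identity (5) also controls the exact variance.

**Theorem 2.** *Assume* (C1), (C2) *and $\beta>0$.*

(a) *If $\alpha<\beta$, then for all large $n$ the variance $\mathsf V$ is strictly increasing on $M$, so $\lceil n/2\rceil$ is its only minimizer.*

(b) *If $\alpha\ge\beta$, then any minimizers $m_n$ of $\mathsf V$ on $M$ satisfy $m_n/n\to x_0=\sqrt\alpha/(\sqrt\alpha+\sqrt\beta)$.*

*Proof.* Subtract (3) at $m$ from (3) at $m+1$, and multiply by $(n-m)(n-m-1)$. Since $n-m\le m$, the last three terms of (3) contribute $O(m^{-1})$, $O(m^{-1/2})$ and $O(m^{-1})$. Also $A-\alpha$, $B-\beta$ and $w_m-\psi(m)$ are all $O(1/n)$. So (5) gives, uniformly for $m,m+1\in M$,

$$
(n-m)(n-m-1)\,[\mathsf V(m+1)-\mathsf V(m)]
=\beta-\alpha\left(\frac nm-1\right)^2+O(n^{-1/2}).
$$

In case (a) the main term is at least $\beta-\alpha>0$. In case (b) it is a strictly increasing function of $m/n$ that vanishes at $x_0$. Thus, for each $\epsilon>0$ and large $n$, the increment is negative when $m/n\le x_0-\epsilon$ and positive when $m/n\ge x_0+\epsilon$. ∎

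#### 3.1.2 Application to Efron's $q$-class

The $q$-class (Efron, 1986) consists of the losses

$$
L(u,x)=q(u)+q'(u)(x-u)-q(x)
$$

with $q$ concave. As in AM, we take $q$ five times differentiable.

**Corollary 1.** *For such a loss, $\lceil n/2\rceil$ is the only minimizer of $g$ on $M$ whenever $B>0$, whatever the distribution of $X$. If* (C1) *and* (C2) *hold and $\beta>0$, it is also the only minimizer of $\mathsf V$ on $M$ for all large $n$.*

*Proof.* As AM observe, $\ell_1=q''(\mu)(X-\mu)$ has mean zero. So $\alpha=0$ and $A=B-\beta\le B$. Apply Theorems 1(a) and 2(a). ∎

**Remark 2.** AM assume six moments, a finite $\beta$, and boundedness of

$$
\partial_u^4L(u,x)=q^{(5)}(u)(x-u)-3q^{(4)}(u).
$$

These assumptions imply ours. Since $\ell_1,\ell_2,\ell_3$ are affine in $X$, Taylor's theorem gives (C1), and it gives (C2) when $\mathbb EX^8<\infty$. If $\mathbb EX^8=\infty$, then $X$ is unbounded, which forces $q^{(5)}\equiv0$. The polynomial $q$ cannot have degree four, because $\beta<\infty$. Its degree is thus at most three, and (C2) holds with $\nu=6$.

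**Example 2.** The condition $\beta>0$ is not automatic, and the statement about $\mathsf V$ needs it. Let $X=\pm1$ with equal probabilities, and use squared error loss. Then $\beta=0$, $r(u)=u^2$ and $s(u)=4u^2$, so (4) gives

$$
\mathsf V(m)=\frac2{m^2}-\frac2{m^3}+\frac4{m(n-m)}.
$$

Here $n^2\mathsf V(m)$ tends to $24$ when $m/n\to1/2$, and to $200/9<24$ when $m/n\to3/5$.

### 3.2 The regression case

Consider least squares regression under squared error loss, with a fixed $n\times p$ design of rank $p$. Let $H=(h_{ij})$ be the hat matrix and put $\theta=\sum_ih_{ii}^2\le p$. The errors $\varepsilon_i$ are independent and identically distributed, with mean zero, variance $\sigma^2>0$ and $\beta=\operatorname{Var}(\varepsilon_i^2)<\infty$.

AM compute the variance after replacing the law of the fitted coefficients by its normal approximation. This amounts to the working model

$$
\widehat\mu=\frac1{n-m}\sum_{i\notin S}(\varepsilon_i-W_i)^2,
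\qquad W=\sigma\sqrt{n/m}\;G,\quad G\sim N(0,H), \tag{8}
$$

with $S$, $G$ and $\varepsilon$ independent. The next result concerns this model.

**Proposition 2.** *In model* (8), *the number $\eta=[3n\theta-p(p+2)]/(n-1)$ is nonnegative, and*

$$
\operatorname{Var}(\widehat\mu)=\frac\beta{n-m}+\frac{(4p+\eta)\sigma^4}{m(n-m)}+\frac{2p\sigma^4}{m^2}. \tag{9}
$$

*This variance is strictly increasing on $M$ whenever $\beta n\ge8p\sigma^4$.*

*Proof.* See the Appendix. ∎

**Remark 3.** For fixed $p$, (9) equals $A/m+B/(n-m)+O(n^{-2})$ on $M$, with $A=(4p+3\theta)\sigma^4/n$ and $B=A+\beta$. This is the approximation that AM minimize. Theorem 1(a) therefore gives the random CV statements of their Proposition 6, for normal and non-normal errors alike.

## 4 Discussion and recommendations

The two terms of (4) explain the half-sample rule. For a loss in the $q$-class, the expected loss is stationary at the population mean. The variance due to training is then of order $m^{-2}$, while the variance due to testing is of order $(n-m)^{-1}$. Once $m\ge n/2$, moving a further observation into the training set costs more than it saves.

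The value $\lceil n/2\rceil$ is thus optimal because it is the smallest admissible size. The criterion also ignores the bias caused by training on fewer than $n$ observations. When the criterion is appropriate and $A>B$, we recommend (7) in place of rounding, since it minimizes $g$ exactly.

Theorem 2 is asymptotic, and the sample size from which it applies depends on the loss and on the distribution. We have not treated the separate questions that AM study on the number of folds and the number of resamples, or their numerical procedure for logistic regression.

## Appendix: Proof of Proposition 2

Condition on $(S,G)$. The test losses are then independent, with means $\sigma^2+W_i^2$ and variances $\beta-4W_i\,\mathbb E\varepsilon_1^3+4\sigma^2W_i^2$. Each index lies outside $S$ with probability $(n-m)/n$. Since $\mathbb EW_i=0$ and $\sum_i\mathbb EW_i^2=\sigma^2np/m$, the expected conditional variance of $\widehat\mu$ is

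$$
\frac\beta{n-m}+\frac{4p\sigma^4}{m(n-m)}. \tag{10}
$$

The conditional mean of $\widehat\mu$ is $\sigma^2+(\sigma^2n/m)U$, where $U$ is the average of $G_i^2$ over $i\notin S$. Given $G$, this is the mean of a simple random sample of size $n-m$ from $G_1^2,\dots,G_n^2$. It therefore has expectation $\|G\|^2/n$ and variance $mQ/[n(n-m)]$, where

$$
Q=\frac1{n-1}\left(\sum_iG_i^4-\frac{\|G\|^4}n\right)\ge0.
$$

Since $H$ is an orthogonal projection of rank $p$, we have $\|G\|^2\sim\chi_p^2$. Also $\mathbb EG_i^4=3h_{ii}^2$. Hence $n\,\mathbb EQ=\eta$, which shows that $\eta\ge0$, and

$$
\operatorname{Var}U=\frac{2p}{n^2}+\frac{m\eta}{n^2(n-m)}.
$$

Adding $(\sigma^2n/m)^2\operatorname{Var}U$ to (10) gives (9).

When $m$ increases by one within $M$, the first term of (9) grows by at least $\beta/m^2$, the second grows, and the third falls by less than $4p\sigma^4/m^3$. Since $m\ge n/2$, the net change is positive if $\beta n\ge8p\sigma^4$. ∎
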